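\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\bwc}{\textsc{bwc}}
\newcommand{\ucb}{\textsc{ucb1}}
\newcommand{\dfp}{d_{\mathrm{FP}}}
\newcommand{\bandit}{\texttt{bandit}}
\newcommand{\classifier}{\texttt{classifier}}
\newcommand{\safecl}{\texttt{SafeCl}}

\title{Adapting to Shifting Intent: A Short Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best answer to a search query can change overnight. Syed, Slivkins and Mishra proposed to track such changes with a bandit algorithm that is restarted by a classifier and in turn supplies the classifier's labels. We give a simpler proof of their main regret bound, for the same algorithm and with the same coefficients. It consists of one induction over the changes and one count. We also show that the published statement needs two corrections: the first round must count as an event, and the definition of a testable bandit algorithm needs a clause about nearly optimal arms. The concrete bandit algorithm of Syed et al.\ satisfies this clause, and we derive their logarithmic regret guarantee in full.
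\end{abstract}

\section{Introduction}

A search engine learns from clicks which result to show for a query, and what it has learned can suddenly expire. Users who type `eclipse' may want a programming tool for months, and then one morning want a map of the moon's shadow. Such a change is an \emph{event}. Side information like query volume, called the \emph{context}, may reveal events, but the engine is not told which contexts do so.

Syed, Slivkins and Mishra~\cite{SSM} address this with the meta-algorithm \bwc\ (``Bandit with Classifier''). A classifier watches the contexts and raises alarms. Each alarm restarts a bandit algorithm, and if the arms look the same after the restart as before, the classifier is told that the alarm was false. Their main result~\cite[Theorem~1]{SSM} bounds the regret of \bwc\ in terms of the number $k$ of events and the number $\dfp$ of false alarms from which the classifier may need to learn. The difficulty is that each component works only as long as the other one does.

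{\bf Contributions.} We give a simpler proof of that theorem. The original proof looks backwards from each test and asks what could have spoiled it. This takes an auxiliary notion (well-detectability), a chain of four claims, and repeated case distinctions on whether a test refers to the previous phase or to the one before it.

We work instead with the $k$ intervals on which nothing changes. One induction shows that each interval opens inside a test. Among the tests contained in an interval, all but the first teach the classifier something, so there are at most $k+\dfp$ such tests altogether. All three terms of the regret bound can be read off from this count. The same reasoning lowers the coefficient $2k+\dfp$ of the leading term to $k+\dfp$, at the price of $k$ more short runs.

Read literally, the theorem in~\cite{SSM} is false, for two reasons. First, $k$ has to include the first round. Second, the definition of a testable bandit algorithm allows nearly optimal arms to make every test report a change, in which case regret is almost linear. We add the clause that the original proof uses tacitly. Section~\ref{sec:bounds} has counterexamples for both points. The new clause holds for the concrete bandit algorithm of~\cite{SSM}, so the logarithmic guarantee~\cite[Theorem~4]{SSM} needs no additional assumption. We prove that guarantee too, using only the inequalities of Hoeffding and Jensen.

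\section{Related Work}

The closest work is~\cite{SSM}, and we know of no other proof of its main theorem. The model and all three algorithms below are taken from it. So are the steps of setting aside inaccurate guesses by a union bound and of summing regret by concavity, and the facts established in Steps~1 and~2 of our proof appear there as well. What is new is the shorter route to these facts, together with the corrections and the bound~\eqref{eq:swap}.

Without contexts, a standard approach is to restart a bandit algorithm whenever a statistical change detector fires~\cite{Liu,Cao,Besson,Huang}. Analyses of such algorithms commonly take the change points in order, and ask that each stationary interval leave room for a detection delay followed by a window of fresh samples. See, for example, the separation condition in Theorem~3 of Huang et al.~\cite{Huang}. Our induction follows this pattern. In those analyses false alarms are improbable, whereas here they are expected and must be counted.

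The bandit component is a variant of \ucb, due to Auer, Cesa-Bianchi and Fischer~\cite{ACF}. Classification with feedback only on positive predictions goes back to the ``apple tasting'' model of Helmbold, Littlestone and Long~\cite{HLL}.

\section{Problem Formulation and Preliminaries}
\label{sec:prelim}

An instance of the \emph{eventful bandit problem} has $n$ arms and $T$ rounds. It fixes in advance, for each round $t$, a context $x_t\in\CX$ and a vector $p_t\in[0,1]^n$ of click probabilities. In round $t$ the algorithm sees $x_t$, plays an arm $i_t$, and receives a click with probability $p_t(i_t)$, independently of the past. The \emph{gap} of arm $u$ under a vector $p$ is $\Delta_p(u)=\max_v p(v)-p(u)$, and the \emph{regret} is
\[
R(T)=E\Big[\textstyle\sum_{t=1}^T \Delta_{p_t}(i_t)\Big].
\]
We write $\Delta$ for the smallest positive gap in the instance. Logarithms are natural.

An \emph{epoch} is a maximal interval of rounds on which $p_t$ is constant, and an \emph{event} is the first round of an epoch. There are $k$ events: round~$1$, and $k-1$ others that we call \emph{shifts}.\footnote{This is also how events are counted in the lower bound~\cite[Theorem~6(i)]{SSM}.} A run of a bandit algorithm on a single vector $p$ is \emph{event-free}.

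The model makes two assumptions. A known class $\CF$ contains an unknown \emph{event oracle} $f$: for $t\ge2$, the value $f(x_t)$ is $+1$ if $t$ is a shift and $-1$ if not. And there is a \emph{minimum shift} $\eps_S\in(0,1)$: at every shift $t$, some arm with gap $0$ under $p_{t-1}$ has gap at least $\eps_S$ under $p_t$.

\section{Bandit with Classifier}
\label{sec:bwc}

\subsection{The meta-algorithm}

The first component, \classifier, predicts ``positive'' or ``negative'' as a function of the current context and the labeled samples it has received.\footnote{If it is randomized, fix its coins. That it learns only from labeled samples is also needed in~\cite{SSM}, because \bwc\ leaves some false positives unlabeled, while the game of Definition~\ref{def:safe} labels all of them.} The only samples it will receive have the form $(x,\texttt{false})$. Such a sample is correct if $f(x)=-1$.

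\begin{defn}\label{def:safe}
We say that \classifier\ is {\bf safe} if it predicts ``positive'' on every $x$ with $f(x)=+1$ as long as all its samples are correct. Its {\bf FP-complexity} $\dfp$ is the largest number of false positives it makes, over all $f\in\CF$ and all context sequences, in the game where exactly the false positives are followed by a correct label.
\end{defn}

The second component, \bandit, is a bandit algorithm that after $L$ rounds also outputs a \emph{guess} $(G^+,G^-)$: a set of arms that look good and a set of arms that look bad.

\begin{defn}\label{def:testable}
We say that \bandit\ is {\bf $(L,\eps)$-testable} if for each $p$ there is a set $S_p$ of arms such that, with probability at least $1-T^{-2}$, the guess of an event-free run on $p$ satisfies
\begin{equation}\label{eq:accurate}
\{u:\Delta_p(u)=0\}\subseteq G^+\subseteq S_p,
\qquad
\{u:\Delta_p(u)\ge\eps\}\subseteq G^-\subseteq S_p^{\,c}.
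\end{equation}
Such a guess is {\bf accurate}.
\end{defn}

\begin{remark}
The set $S_p$ is our correction to~\cite[Definition~1]{SSM}, which places no condition on arms with gap in $(0,\eps)$. If there are no such arms, the two definitions agree. In general, the existence of $S_p$ says exactly that no arm is good in one accurate guess for $p$ and bad in another. The original proof uses this in part~(i) of well-detectability.
\end{remark}

Algorithm \bwc\ alternates between two kinds of phases, beginning with a testing phase and stopping after round $T$. Each phase plays a new copy of \bandit. A phase is \emph{full} if it has at least $L$ rounds, so that it produces a guess.

\begin{center}
\fbox{\parbox{.92\linewidth}{
{\bf Testing phase.} Play for $L$ rounds, starting in some round $t$. The latest earlier full phase, if there is one, is the \emph{reference}. If the set $G^+$ of the reference is disjoint from the set $G^-$ of this phase, \emph{dismiss} round $t$: send $(x_t,\texttt{false})$ to \classifier.

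\medskip
{\bf Adapting phase.} Play for as long as \classifier\ predicts ``negative'' on the current context, possibly for no rounds at all. The first round with a positive prediction opens the next testing phase.
}}
\end{center}

\subsection{Provable guarantees}

\begin{thm}[{Syed, Slivkins and Mishra~\cite[Theorem~1]{SSM}}]\label{thm:main}
Take an instance with $T$ rounds, $k$ events and minimum shift $\eps_S$, whose shifts are at least $2L$ rounds apart. Let \classifier\ be safe with FP-complexity $\dfp$, and let \bandit\ be $(L,\eps_S)$-testable. Let $R_0$ be a concave function such that an event-free run of \bandit\ of length $\ell\le T$, on any of the vectors $p_t$, has regret at most $R_0(\ell)$. Then \bwc\ has regret
\begin{equation}\label{eq:main}
R(T)\le (2k+\dfp)\,R_0\Big(\frac{T}{2k+\dfp}\Big)+(k+\dfp)\,R_0(L)+kL.
\end{equation}
\end{thm}

\noindent\emph{Overview of the proof.}
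An epoch that opens inside a test loses at most $L$ of its rounds to that test. This leaves room for a full phase, against which the next event is recognized. So no label is wrong, and at most $\dfp$ labels are sent. Every test inside an epoch sends one, except perhaps the first.

\begin{proof}[Full Proof]
Write $d=\dfp$. No label arrives in the middle of a phase, so the history at the start of a phase determines which rounds it will occupy. Given that history, a phase inside an epoch is therefore an event-free run of fixed length.

Call a phase \emph{clean} if it is full and lies inside one epoch, and call an execution \emph{good} if all clean phases guess accurately. At most one clean phase starts in each round, so an execution is good with probability at least $1-1/T$. Fix a good execution. By~\eqref{eq:accurate} and the definition of $\eps_S$:
\begin{itemize}
\item[$(*)$] A clean testing phase dismisses its first round if its reference lies inside the same epoch, and does not if its reference lies inside the preceding epoch.
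\end{itemize}

{\bf Step 1: every event lies in a testing phase, and no event is dismissed.}
This holds for round~$1$. Let $t$ be a shift, and assume it for all earlier events. Then all labels sent before round $t$ are correct, so by safety $t$ cannot lie in an adapting phase.

Round $t$ can be dismissed only if it opens a full testing phase $P$. Such a $P$ is clean, since shifts are at least $2L$ rounds apart. Let $E$ be the epoch that ends in round $t-1$. It suffices to find a full phase inside $E$, for then the reference of $P$ lies inside $E$ too, and $(*)$ applies. By induction, the first round of $E$ lies in a testing phase $Q$. If $E$ is the first epoch, take $Q$. Otherwise $|E|\ge 2L$, so at least $L$ rounds of $E$ lie between $Q$ and $P$. They contain a testing phase or form a single adapting phase, and either one is full.

\medskip
{\bf Step 2: there are at most $k+d$ clean testing phases.}
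By Step~1, each dismissed round was a false positive, made when \classifier\ had been trained on exactly the earlier dismissed rounds. Their contexts thus form a play of the game in Definition~\ref{def:safe}, so at most $d$ rounds are dismissed. In each of the $k$ epochs, every clean testing phase after the first has its reference inside that epoch, and so dismisses a round by $(*)$.

\medskip
{\bf Step 3: summing up.}
Any other testing phase straddles one of the $k-1$ boundaries between epochs or is cut short by the horizon. So there are at most $k$ of these, with at most $kL-1$ rounds in total. Each adapting phase follows a testing phase, so there are at most $m=2k+d$ adapting phases. By Step~1, each lies inside an epoch.

Define the \emph{cost} of a phase as its expected regret given the history at its start, so that $R(T)$ is the expected total cost. Adding and lengthening runs cannot decrease regret, so we may pad the adapting phases to $m$ event-free runs of total length $T$. By Jensen's inequality, a good execution costs at most
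\[
\underbrace{m\,R_0(T/m)}_{\text{adapting}}
\;+\;\underbrace{(k+d)\,R_0(L)}_{\text{clean testing}}
\;+\;\underbrace{kL-1}_{\text{other testing}}.
\]
The remaining executions cost at most $T$ and have probability at most $1/T$, which adds at most~$1$.
\end{proof}

\begin{remark}
Step~2 also applies to adapting phases. A full adapting phase is either the last nonempty adapting phase of its epoch, or the reference of a clean testing phase in the same epoch, which then dismisses a round. So at most $k+d$ adapting phases are full. Apply Jensen's inequality to the $k+d$ longest ones only, and charge $R_0(L)$ to each of the at most $k$ others. Under the same hypotheses this gives
\begin{equation}\label{eq:swap}
R(T)\le (k+\dfp)\,R_0\Big(\frac{T}{k+\dfp}\Big)+(2k+\dfp)\,R_0(L)+kL.
\end{equation}
\end{remark}

The proof of the main theorem is now complete. The next two sections check its hypotheses for the concrete components of~\cite{SSM}.

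\section{Safe Classifier}
\label{sec:safe}

This section repeats a short argument from~\cite{SSM}. The classifier \safecl\ predicts ``positive'' on $x$ exactly when some $g\in\CF$ equals $+1$ at $x$ and $-1$ at all contexts labeled so far. The \emph{diameter} $d_\CF$ is the largest length of a sequence $y_1,y_2,\ldots$ in $\CX$ such that, for each $j$, some $g\in\CF$ equals $+1$ at $y_j$ and $-1$ at $y_1,\ldots,y_{j-1}$.

\begin{claim}\label{cl:safe}
The classifier \safecl\ is safe and has $\dfp\le d_\CF$.
\end{claim}
\begin{proof}
If the labels are correct and $f(x)=+1$, then $g=f$ forces a positive prediction. In the game of Definition~\ref{def:safe}, the false positives form a sequence of the kind that defines $d_\CF$.
\end{proof}

\section{Testable Bandit Algorithms}
\label{sec:ucb}

Here is Algorithm~2 of~\cite{SSM}. Let $n_t(u)$ be the number of plays of arm $u$ before round $t$, and let $\mu_t(u)$ be their average payoff, or $0$ if there are none. In round $t$ the algorithm plays an arm that maximizes
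\[
I_t(u)=\mu_t(u)+6\,r_t(u),\qquad\text{where}\quad r_t(u)=\sqrt{\frac{8\log(t+T)}{1+n_t(u)}}.
\]
After $L$ rounds it takes an arm $v$ played most often in the last $\lceil L/2\rceil$ of them, sets $\widehat\Delta(u)=\mu_{L+1}(v)-\mu_{L+1}(u)$, and guesses
\begin{equation}\label{eq:guess}
G^+=\{u:\widehat\Delta(u)\le\eps/4\},\qquad G^-=\{u:\widehat\Delta(u)>\eps/2\}.
\end{equation}
One inequality yields both its regret bound, as in~\cite{ACF}, and the accuracy of $\widehat\Delta$, as in~\cite[Theorem~2]{SSM}. The new point is that $S_p$ fits between the two thresholds.

\begin{thm}\label{thm:ucb}
Suppose $(800/\eps)^2\,n\log(2T)\le L\le T$. Then this algorithm is $(L,\eps)$-testable. On a vector whose positive gaps are at least $\Delta$, its regret over at most $T$ rounds is at most $392\,\frac{n}{\Delta}\log(2T)+1$.
\end{thm}

\begin{proof}
Fix $p$, write $\Delta(u)=\Delta_p(u)$, and draw $T$ payoffs for each arm in advance. Hoeffding's inequality~\cite{Hoeffding} states that an average of $j$ independent $[0,1]$-valued variables differs from its mean by more than $a$ with probability at most $2e^{-2ja^2}$. Take $a^2=8\log T/(1+j)$ and a union bound over all arms and all $1\le j\le T$. Except with probability $2nT^{-7}\le T^{-2}$, we get
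\[
|\mu_s(u)-p(u)|\le r_t(u)\qquad\text{for all arms $u$ and all } t\le s\le T+1.
\]
(For an unplayed arm this holds because $r_t(u)\ge1$.) Assume these inequalities. If arm $w$ is played in round $t$, then $p(u)+5r_t(u)\le I_t(u)\le I_t(w)\le p(w)+7r_t(w)$ for every $u$. That is,
\begin{equation}\label{eq:index}
\Delta(w)+5\,r_t(u)\le\Delta(u)+7\,r_t(w).
\end{equation}
Taking $u$ optimal gives $\Delta(w)\le 7r_t(w)$. At the last play of a suboptimal arm $w$, this shows that $w$ is played at most $392\log(2T)/\Delta(w)^2$ times. The regret bound follows, with the exceptional outcomes contributing at most $T\cdot T^{-2}\le 1$.

Now let $t\le L$ be the last round of the first $L$ in which $v$ is played, and put $r=r_t(v)$. Since $1+n_t(v)\ge L/(2n)$, we have $r\le\eps/200$. By~\eqref{eq:index}, $\Delta(v)\le7r$ and $r_t(u)\le(\Delta(u)+7r)/5$. Hence for every arm $u$,
\begin{equation}\label{eq:estimate}
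|\widehat\Delta(u)-\Delta(u)|\le\Delta(v)+r+r_t(u)\le\tfrac15\Delta(u)+\tfrac{1}{20}\eps.
\end{equation}
So gap $0$ gives $\widehat\Delta(u)\le\eps/20$, and gap at least $\eps$ gives $\widehat\Delta(u)\ge3\eps/4$. Likewise, gap at most $3\eps/8$ gives $\widehat\Delta(u)\le\eps/2$, and gap above $3\eps/8$ gives $\widehat\Delta(u)>\eps/4$. This is~\eqref{eq:accurate} with $S_p=\{u:\Delta(u)\le3\eps/8\}$.
\end{proof}

\section{Upper and Lower Bounds}
\label{sec:bounds}

We can now assemble the logarithmic guarantee.

\begin{thm}[{\cite[Theorem~4]{SSM}}]\label{thm:log}
Let $L=\lceil(800/\eps_S)^2\,n\log(2T)\rceil$, and suppose that shifts are at least $2L$ rounds apart. With \safecl\ and the algorithm of Section~\ref{sec:ucb} for $\eps=\eps_S$, the regret of \bwc\ is
\[
R(T)\le(3k+2d_\CF)\Big(392\,\frac n\Delta\log(2T)+1\Big)+kL
=O\Big(\Big((3k+2d_\CF)\frac n\Delta+k\frac{n}{\eps_S^2}\Big)\log T\Big).
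\]
\end{thm}
\begin{proof}
If $L>T$, then $R(T)\le T\le kL$. Otherwise apply Theorem~\ref{thm:main}, with Claim~\ref{cl:safe} and the constant function $R_0$ from Theorem~\ref{thm:ucb}.
\end{proof}

In~\cite{SSM} this bound is printed without the absolute constant, but $R_0$ and $L$ are specified there only up to constants. If there is at least one shift, counting round~$1$ as an event changes only that constant.

We finish with two lower bounds on the regret of \bwc, which show that neither correction to Theorem~\ref{thm:main} can be dropped.

\begin{claim}
Bound~\eqref{eq:main} can fail if testability requires only that optimal arms lie in $G^+\setminus G^-$ and that arms of gap at least $\eps$ lie in $G^-\setminus G^+$, as in~\cite[Definition~1]{SSM}.
\end{claim}
\begin{proof}
Fix $\eps=\eps_S=1/2$, let $T$ be large, and take $L$ as in Theorem~\ref{thm:log}. Use the algorithm of Section~\ref{sec:ucb} with the guess $G^+=\{\widehat\Delta\le\eps/2\}$, $G^-=\{\widehat\Delta\ge\eps/4\}$. Whenever~\eqref{eq:estimate} holds, this guess meets the weaker requirement, but it puts every arm of gap $3\eps/8$ in both sets.

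Take a single epoch and two arms, with gaps $0$ and $3\eps/8$. Let $\CX$ have one element, let $\CF$ consist of the two constant functions, and use \safecl. Then $k=\dfp=1$, and the right side of~\eqref{eq:main} is $O(\log T)$. With probability at least $1-1/T$, the second arm lies in both sets of every guess. In that case nothing is dismissed, every prediction is positive, and \bwc\ restarts every $L$ rounds. Each new copy of \bandit\ plays both arms in its first two rounds, so the regret is $\Omega(T/\log T)$.
\end{proof}

\begin{claim}
Bound~\eqref{eq:main} can fail if $k$ counts only the shifts.
\end{claim}
\begin{proof}
Fix $\eps=\eps_S=1/2$, let $L$ be large and even, and let $T=4L$. Let \bandit\ alternate between two arms for $L$ rounds, guess by applying~\eqref{eq:guess} to the empirical gaps, and then keep to the empirically better arm. By Hoeffding's inequality, \eqref{eq:estimate} holds with probability at least $1-T^{-2}$, so \bandit\ is testable. Let $p_t=(1,0)$ throughout. Every full phase has regret exactly $L/2$, and we may take $R_0\equiv L/2$.

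Let $\CX=\{x,y\}$, and let $\CF$ consist of the two $\pm1$-valued functions that equal $-1$ at $x$. Then \safecl\ has $\dfp=1$. Present $y$ in round $2L+1$ and $x$ in all other rounds. There are four phases of length $L$, so the regret is $2L$. With $k=0$, the right side of~\eqref{eq:main} is $L$.
\end{proof}

\section{Future Work}

The spacing of the shifts enters the proof only in Step~1, where it prevents a real event from being dismissed. Removing this assumption therefore seems to call for a classifier that can recover from a wrong label. A second question concerns the term $kL$, which arises because \bwc\ ignores contexts during a test. We do not know whether a variant whose tests can be interrupted avoids it.

\end{document}
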